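# The Asymptotically Optimal Convergence Order for Nondegenerate Nonsmooth Convex Functions, Attained by a Multi-Secant Method

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth strongly convex functions of $n$ variables, secant methods reach a convergence order of about $1+(\ln n)/n$ per gradient. We determine what is possible when the minimizer lies on a kink. We consider convex functions that are locally a smooth function plus a sublinear function of a smooth map, and that satisfy transversality, strict complementarity and second-order sufficiency. Let $m-1$ be the dimension of the subdifferential at the minimizer, and let $d=n-m+1$. For $d\ge3$, the best R-order $\rho$ that can be guaranteed per call of a value-and-subgradient oracle satisfies
$$\ln\rho=\frac{\ln d-\ln\ln d+O(1)}{md},$$
uniformly in $m$. Over all such functions on $\mathbb R^n$, the optimal order is $1+(4+o(1))(\ln n)/n^2$.

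A globally convergent, parameter-free, symmetrized multisecant method attains these rates. The matching impossibility result covers randomized methods with unlimited memory, and holds almost surely for a random maximum of analytic, strongly convex functions. All rates are asymptotic and assume exact arithmetic.

## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{1}$$
where $f$ is convex and is accessed through an oracle that returns a value and one subgradient. For smooth $f$, quasi-Newton (QN) methods replace the Hessian by a matrix $B$ fitted to observed gradients. Multisecant methods impose several such conditions together,
$$BS=Y,\tag{2}$$
where the columns of $S$ are displacements and those of $Y$ are the corresponding gradient differences.

Unless $f$ is quadratic, (2) usually has no symmetric solution. Lee and Sun [13] address this by symmetrizing the update and adding a diagonal shift. Their local superlinear convergence theorem concerns smooth, strongly convex functions and summable shifts. Their aim is broader: to use many secants to solve general, badly conditioned convex problems to high precision. This leads to a basic question. *How fast can secant information, used in the best possible way, produce correct digits?*

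We answer this question at nondegenerate kinks, a limiting form of ill-conditioning. There the curvature is infinite across $m-1$ directions and finite along the other $d$. Such minimizers are common in minimax, $\ell_1$-regularized and eigenvalue problems.

About $m$ subgradients locate the kink, and $d$ secants determine the curvature along it. One might hope that these costs add, giving the same order as for a smooth problem in $n$ variables. We show that in the worst case they multiply.

### 1.1 Related works

Multisecant updates for optimization go back to Schnabel [20]; see [8, 13, 21] for later symmetric versions. For smooth equations, the sequential secant method has as its R-order the positive root of $t^{n+1}=t^n+1$, provided the steps stay in general position [18]. Griewank, Schlenkrich and Walther [10] remove this proviso for an update that uses adjoint information. Shamanskii [22] and Brent [2] reuse one Jacobian approximation for many steps, which also gives order $1+(1+o(1))(\ln n)/n$ per evaluation. Classical ceilings on the order for smooth equations are due to Brent, Winograd and Wolfe [3] and Woźniakowski [26].

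For nonsmooth convex functions, the $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [15], built on the decomposition of [12], is superlinear in its *serious* steps. That rate does not count the oracle calls between them. Counting all calls, Davis and Jiang [7] prove a dimension-free, nearly linear rate on a class that includes Shapiro's decomposable functions [23], which are the functions studied here. Han and Lewis [11] prove a linear rate for certain maxima of smooth functions. Charisopoulos and Davis [4] obtain superlinear convergence at sharp minima ($d=0$) when the optimal value is known.

With Hessians, Lewis and Wylie [14] obtain local $m$-step quadratic convergence for maxima of strongly convex functions. Gebken and Ulbrich [9] obtain superlinear rates from higher-order cutting planes, which under quadratic growth also require second derivatives.

The standard complexity lower bounds [17, 25] do not settle our question. Their hard function depends on the target accuracy, whereas an order of convergence concerns one function and an infinite run.

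### 1.2 Contributions and outline

Under the nondegeneracy assumptions of Section 2.2, we prove the following.

1. A multisecant method that knows nothing about the structure of $f$ achieves $md\ln\rho\ge\ln d-\ln\ln d-O(1)$ for $d\ge3$, with every call counted (Theorem 4.1).
2. No deterministic or randomized first-order method can guarantee more, apart from the $O(1)$ term (Theorem 5.1). This is the main result. It identifies the optimal order in $\mathbb R^n$ as $1+(4+o(1))(\ln n)/n^2$ (Corollary 5.2).

Section 2 gives the setting and Section 3 the method. Sections 4 and 5 state the two bounds. Section 6 extends the second bound to smooth finite sums and to oracles with higher derivatives. The main proofs are in the appendices.

## 2 First-order methods at a kink

### 2.1 Order of convergence

A *method* chooses each query $z_t$ as a Borel function of the earlier answers and possibly a random seed. Its memory and arithmetic are unrestricted. The *order* of a run is
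$$\liminf_{T\to\infty}\big(\ln_+(1/e_T)\big)^{1/T},\qquad e_T=\min_{t\le T}\|z_t-x^*\|.$$
A run of order $\rho\in(1,\infty)$ reaches accuracy $\delta$ within $(1+o(1))\ln\ln(1/\delta)/\ln\rho$ calls. A method *guarantees* order $\rho$ on a class if, for each function in the class and each valid oracle, its order is almost surely at least $\rho$.

### 2.2 Nondegenerate functions

**Assumptions.** For $m\ge1$, $d\ge0$ and $n=m+d-1\geq 1$, let $\mathcal F(m,d)$ consist of the convex functions $f:\mathbb R^n\to\mathbb R$ that have a minimizer $x^*$ with the following properties.

1. Near $x^*$,
$$f(x)=\phi(x)+\sigma(c(x)),\qquad \sigma(y)=\max_{\lambda\in\Lambda}\lambda^\top y.$$
Here $\Lambda\subset\mathbb R^{m-1}$ is compact and convex, $\phi$ and $c$ have Lipschitz second derivatives, and $c(x^*)=0$.
2. *Transversality:* $J=c'(x^*)$ has rank $m-1$.
3. *Strict complementarity:* $\nabla\phi(x^*)=0$ and $0\in\operatorname{int}\Lambda$.
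4. *Second-order sufficiency:* $F=\nabla^2\phi(x^*)$ is positive definite on $\mathcal U=\ker J$.

In this notation the optimal multiplier has been absorbed into $\phi$. We write $\mathcal V=\mathcal U^\perp$, and $P_{\mathcal U},P_{\mathcal V}$ for the orthogonal projectors. Thus $\dim\mathcal U=d$, and $\partial f(x^*)=J^\top\Lambda$ has dimension $m-1$. The case $m=1$ is the usual smooth setting.

The basic example is $f=\max_{i\le m}f_i$ with smooth, strongly convex pieces. Suppose all pieces are active at $x^*$, their gradients are affinely independent, and $\sum_i\lambda_i^*\nabla f_i(x^*)=0$ for positive weights summing to one. Then the assumptions hold with $\phi=\sum_i\lambda_i^*f_i$, $c_i=f_i-f_m$, and $\Lambda$ a translated simplex. Other choices of $\Lambda$ cover norms and maximum eigenvalues [7, 23].

Let $\rho^*(m,d)$ be the supremum of the orders that can be guaranteed on $\mathcal F(m,d)$. Define $\rho^*(n)$ in the same way for the union of these classes over $m+d=n+1$.

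## 3 A multisecant method along the kink

The method takes reduced-Hessian steps, as in constrained optimization [5], and reuses each matrix in the manner of [2, 22]. It recovers $\mathcal V$ from subgradient differences, an idea from bundle methods [6, 15]. To attain the optimal constant, it must obtain each reduced gradient, together with a correction back to the kink, from only $m$ calls.

### 3.1 Probing the kink

The following procedure uses a subspace $\mathcal N$ that roughly approximates $\mathcal V$.

**Algorithm 1: Probe$(x,\eta)$**

1. Call the oracle at $z_1=x$ to get $g_1$.
2. For $j=2,\dots,\dim\mathcal N+1$, choose a unit vector $w\in\mathcal N$ orthogonal to $g_2-g_1,\dots,g_{j-1}-g_1$, with $g_1^\top w\le0$. Call the oracle at $z_j=x+\eta w$ to get $g_j$.
3. For $j\ge2$, let $A$ have columns $g_j-g_1$, and let $b$ have entries $f(z_j)+g_j^\top(x-z_j)-f(x)$. Return
$$P=I-A(A^\top A)^{-1}A^\top,\qquad p=Pg_1,\qquad x^+=x-A(A^\top A)^{-1}b.$$

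If $\mathcal N=\{0\}$, then $P=I$ and $x^+=x$. In general, $P$ estimates the projector onto the tangent space of the kink, $p$ estimates the gradient along it, and $x^+$ is a point at which all the sampled cutting planes agree.

### 3.2 Symmetrized multisecant cycle

Given $\mathcal N$, set $d=n-\dim\mathcal N$ and
$$\nu=2+\lfloor d/\ln(d+2)\rfloor.\tag{3}$$

**Algorithm 2: Cycle$(x,\epsilon)$**

1. Run Probe$(x,\epsilon^5)$ to get $P_0$ and $p_0$. Let $Z$ be an orthonormal basis of the range of $P_0$, and put $S=[s_1,\dots,s_d]=\epsilon^3Z$.
2. For $i=1,\dots,d$, run Probe$(x+s_i,\epsilon^5)$ to get $p_i$. Form
$$Y=[p_1-p_0,\dots,p_d-p_0],\qquad H=S\Big(\frac{S^\top Y+Y^\top S}{2}\Big)^{-1}S^\top,$$
with $H=0$ if $d=0$.
3. For $k=5,\dots,9\nu-1$, run Probe$(x,\epsilon^{k+2})$ and set $x\leftarrow x^+-PHp$.
4. Return $x$.

Close to the solution, the symmetrized matrix in step 2 is positive definite, so no diagonal shift is needed.

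### 3.3 Detecting the subspace

**Algorithm 3: Detect$(x,\epsilon)$**

1. Call the oracle at $x$ to get $g_1$, and set $\mathcal N=\{0\}$.
2. For $i=1,\dots,n$, let $w_i$ be the projection of the $i$th coordinate vector onto $\mathcal N^\perp$, signed so that $g_1^\top w_i\le0$. Call the oracle at $x+\epsilon^5w_i$.
3. Among these $n$ subgradients, let $g$ maximize $\operatorname{dist}(g-g_1,\mathcal N)$. If this distance is at most $\epsilon$, return $\mathcal N$. Otherwise enlarge $\mathcal N$ by $g-g_1$ and go to step 2.

This uses at most $1+n(n+1)$ calls.

### 3.4 Full algorithm

A subgradient sequence, started at any $\tilde x_1$, provides the safeguard.

**Algorithm 4.** For $k=1,2,\dots$:

1. Call the oracle at $\tilde x_k$ to get $g$. Stop if $g=0$; otherwise set $\tilde x_{k+1}=\tilde x_k-k^{-1/2}g/\|g\|$. Let $\bar x_k$ be the best of $\tilde x_1,\dots,\tilde x_k$.
2. If $k=1$, or the last cycle failed, or $f(x)>f(\bar x_k)+\epsilon$, *reset* $x=\bar x_k$ and $\epsilon=\frac12k^{-1/50}$.
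3. If there was just a reset, or $k$ is a perfect square, set $\mathcal N=\text{Detect}(x,\epsilon)$.
4. Compute $x'=\text{Cycle}(x,\epsilon)$. The cycle *fails* if a matrix to be inverted is singular or if $\|x'-x\|>2\epsilon^9$. Otherwise set $x\leftarrow x'$ and $\epsilon\leftarrow\epsilon^\nu$.

The method stores $O(n^2)$ numbers. It needs neither $m$, nor the optimal value, nor any constant of $f$.

## 4 Superlinear convergence

**Theorem 4.1.** *Let $f\in\mathcal F(m,d)$, and let $\nu$ be given by (3). From every starting point and for every choice of subgradients, Algorithm 4 either stops at $x^*$ or has order at least*
$$\nu^{1/(m(d+9\nu))}>1.$$

The proof is in Appendix A. Strict complementarity forces each new subgradient in a probe to lie a fixed distance from the affine hull of the earlier ones. Hence $m$ calls give a well-conditioned description of the kink, even though different probes may see different parts of $\Lambda$. A cycle then multiplies the number of correct digits by $\nu$, using fewer than $d+9\nu$ probes.

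## 5 Optimality among all first-order methods

For $d\ge1$, let $\tau_d$ be the unique solution in $(1,\infty)$ of
$$\frac1\tau+\frac2{\tau^d-1}=1.\tag{4}$$

**Theorem 5.1.** *Let $m,d\ge1$ and $n=m+d-1$. There is a probability distribution on real analytic functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, satisfying*
$$0.99I\preceq\nabla^2f_i\preceq1.01I,\qquad f=\max_if_i\in\mathcal F(m,d),$$
*with the following property. Fix any deterministic or randomized method. Suppose each call returns the value, gradient and index of one piece, where the index may be selected in any way. Then, with probability one, there is a finite $C$ such that*
$$\|z_T-x^*\|\ge\exp\big(-CT^3\tau_d^{T/m}\big)\qquad\text{for all }T\ge1.$$
*In particular, $\rho^*(m,d)\le\tau_d^{1/m}$.*

The last assertion follows by always selecting an active piece, which gives a valid oracle for $f$.

The proof is in Appendix B. For each piece, we track the distance from the minimizer to the affine hull of its last $d$ query points, in the $d$ smooth coordinates. A suitable polynomial perturbation of that piece is invisible to all past calls, yet moves the minimizer away from this hull. This limits how quickly the distance can shrink, however often the *other* pieces are queried. Finally, some piece receives at most $T/m$ of the first $T$ calls.

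Perturbations that vanish at past queries are a classical device [3, 26], as is conditioning a Gaussian instance on adaptive observations [1, 24]. The additional ingredients here are the sliding affine hulls and the small-ball estimate of Lemma B.2.

**Corollary 5.2.** *With absolute implied constants,*
$$\ln\rho^*(m,d)=\frac{\ln d-\ln\ln d+O(1)}{md}\qquad(m\ge1,\ d\ge3),$$
*and, as $n\to\infty$,*
$$\rho^*(n)=1+\frac{4\,(\ln n-\ln\ln n+O(1))}{n^2}.$$
*Algorithm 4 attains both expressions.*

*Proof.* Put $s=d\ln\tau_d$. Equation (4) becomes $e^s=1+2/(1-e^{-s/d})$. Since $1/y\le1/(1-e^{-y})\le1+1/y$ for $y>0$, we have
$$2d/s\le e^s\le3+2d/s.$$
Hence $s=\ln d-\ln\ln d+O(1)$.

For the method, (3) gives $\ln\nu=\ln d-\ln\ln d+O(1)$ and $d+9\nu=d(1+O(1/\ln d))$. Theorems 4.1 and 5.1 now give the first formula.

For the upper bound on $\rho^*(n)$, take $d=\lfloor n/2\rfloor$. For the lower bound, note that the logarithm of the order in Theorem 4.1 is at least
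$$\frac{c_0\ln(d+2)}{n(d+1)}$$
for an absolute $c_0>0$. This expression decreases in $d$. For a small absolute $c_1>0$ and large $n$, it therefore exceeds $5(\ln n)/n^2$ whenever $d\le c_1n$. When $d>c_1n$, use $md\le(n+1)^2/4$ and $\ln d-\ln\ln d=\ln n-\ln\ln n+O(1)$. Exponentiating gives the second formula. ∎

Thus, for large $n$, the coefficient of $\ln\ln(1/\delta)$ in the oracle cost is about $n/\ln n$ in the smooth case $m=1$. For the hardest nondegenerate kinks it is about $n^2/(4\ln n)$.

## 6 Extensions

### 6.1 Incremental methods

Incremental QN methods [16] minimize an average by evaluating one component at a time. Their optimal order agrees with that of full evaluations in its first two terms.

**Theorem 6.1.** *Consider averages of $m$ strongly convex functions on $\mathbb R^n$, $n\ge3$, with locally Lipschitz Hessians. Suppose a call returns the value and gradient of one component chosen by the method. The optimal guaranteed order $\rho$, allowing randomization, satisfies*
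$$\ln\rho=\frac{\ln n-\ln\ln n+O(1)}{mn}.$$

*Proof.* The average belongs to $\mathcal F(1,n)$. Algorithm 4, at $m$ calls per full evaluation, attains the stated order.

Conversely, use Appendix B with $d=n$ and components $\frac12\|u\|^2+r_i(u)$. The objective is now $\Phi=\frac12\|u\|^2+\bar r$. Properties (11) and (12) hold with $\lambda_i\equiv1/m$, and these are the only properties of $\Phi$ used in Sections B.2–B.4. The order is therefore at most $\tau_n^{1/m}$. ∎

### 6.2 Higher derivatives

**Theorem 6.2.** *In the setting of Theorem 5.1, suppose each call returns all derivatives of the selected piece up to order $\kappa\ge2$. Then, almost surely, the order is at most*
$$\Big(\kappa+\frac{2\kappa^2}{\kappa^d-1}\Big)^{1/m}.$$

The proof is in Section B.5. For $\kappa=2$, it shows that the order $2^{1/m}$ given by $m$-step quadratic convergence [14] is optimal up to a term exponentially small in $d$.

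## 7 Conclusion

At the hardest nondegenerate kinks, $md$ oracle calls can multiply the number of correct digits by a factor of order $d/\ln d$ in the long run, and no more. A symmetrized multisecant update achieves this. Longer memory, randomization and analyticity of the pieces improve that factor by at most a constant.

Several questions remain. The $O(1)$ term in Corollary 5.2 is undetermined. The hard instances have a simplex as subdifferential, and particular curved sets $\Lambda$ may allow a higher order. Finally, Algorithm 4 is designed to attain the asymptotic bound. Its very small probe radii and slow safeguard would need to be reconsidered for use in finite precision.

## Appendix A: Proofs for Theorem 4.1

Fix $f\in\mathcal F(m,d)$. Implied constants depend only on $f$. In Lemmas A.2–A.5, $\epsilon$ is below a positive threshold that depends only on $f$.

### A.1 Setup

By the chain rule [19, Theorem 10.6], every subgradient at a point $z$ near $x^*$ has the form
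$$g=\nabla\phi(z)+c'(z)^\top\lambda,\qquad\lambda\in\Lambda,\qquad f(z)=\phi(z)+\lambda^\top c(z).\tag{5}$$
Assumptions 2 and 3 give a constant $a>0$ with $\sigma(y)\ge a\|y\|$ and $\sigma(Jw)\ge a\|P_{\mathcal V}w\|$ for all $y$ and $w$.

Let $P(x)$ be the projector onto $\ker c'(x)$, which is Lipschitz near $x^*$. Put $G(x)=P(x)\nabla\phi(x)$. For $e=x-x^*$, Taylor's theorem gives
$$G(x)=P_{\mathcal U}Fe+O(\|e\|^2),\qquad P_{\mathcal V}e=O(\|c(x)\|+\|e\|^2).\tag{6}$$

Call a pair $(x,\eta)$ *admissible* if
$$\|x-x^*\|\le2\epsilon^3,\qquad0<\eta\le\epsilon^5,\qquad\|c(x)\|\le\sqrt\epsilon\,\eta.$$
Call $\mathcal N$ *valid* if $\dim\mathcal N=m-1$ and $\|P_{\mathcal V}w\|\ge\|w\|/2$ for all $w\in\mathcal N$.

### A.2 Small lemmas

**Lemma A.1 (Quadratic growth).** *For some $\alpha>0$, we have $f(x)-f(x^*)\ge\frac\alpha4\|x-x^*\|^2$ near $x^*$.*

*Proof.* Assumption 4 gives $e^\top Fe\ge\alpha\|e\|^2-O(\|e\|\|P_{\mathcal V}e\|)$ for some $\alpha>0$. By (6),
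$$f(x)-f(x^*)\ge\tfrac\alpha2\|e\|^2+a\|c(x)\|-O\big(\|e\|\|c(x)\|+\|e\|^3\big).$$
For small $e$, the first two terms absorb the last. ∎

By convexity, $x^*$ is therefore the only minimizer, and every minimizing sequence converges to it.

**Lemma A.2 (New subgradients).** *If $(x,\eta)$ is admissible, $\|w\|\le1$ and $g\in\partial f(x+\eta w)$, then $g^\top w\ge a\|P_{\mathcal V}w\|-O(\sqrt\epsilon)$.*

*Proof.* We have $\phi(x+\eta w)-\phi(x)=O(\epsilon^3\eta)$ and $c(x+\eta w)=\eta Jw+O(\sqrt\epsilon\,\eta)$. Since $\sigma$ is Lipschitz and positively homogeneous, convexity of $f$ gives
$$\eta\,g^\top w\ge f(x+\eta w)-f(x)=\eta\,\sigma(Jw)+O(\sqrt\epsilon\,\eta).\qquad∎$$

We will use the following fact twice. Suppose a matrix has bounded columns, each at least a fixed distance from the span of its predecessors. Then its smallest singular value is bounded below, because its Gram determinant is the product of the squared distances.

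**Lemma A.3 (Detection).** *If $\|x-x^*\|\le3\epsilon^9$, then Detect$(x,\epsilon)$ returns a valid subspace.*

*Proof.* The pair $(x,\epsilon^5)$ is admissible. While $\dim\mathcal N<m-1$, there is a unit vector in $\mathcal V\cap\mathcal N^\perp$. One of its coordinates, say the $i$th, has absolute value at least $n^{-1/2}$. Hence $\|P_{\mathcal V}w_i\|\ge n^{-1/2}$. By Lemma A.2, the corresponding subgradient satisfies
$$\operatorname{dist}(g-g_1,\mathcal N)\ge(g-g_1)^\top w_i\ge\frac a{2\sqrt n}>\epsilon.$$
So the algorithm adds a vector at least this far from $\mathcal N$.

By (5), every subgradient encountered is within $O(\epsilon^5)$ of $\mathcal V$. When $\dim\mathcal N$ reaches $m-1$, the singular value bound therefore gives $P_{\mathcal N}=P_{\mathcal V}+O(\epsilon^5)$. All further differences are within $O(\epsilon^5)$ of $\mathcal N$, and the algorithm stops. ∎

**Lemma A.4 (Probe accuracy).** *If $\mathcal N$ is valid and $(x,\eta)$ is admissible, then Probe$(x,\eta)$ is well defined, uses $m$ calls, and returns*
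$$P=P(x)+O(\eta),\qquad p=G(x)+O(\eta),\qquad x^+=x+O(\eta),\qquad c(x^+)=O(\eta^2).$$

*Proof.* The case $m=1$ is immediate. Otherwise, Lemma A.2 gives $(g_j-g_1)^\top w\ge a/3$ at each step, where $w$ is a unit vector orthogonal to the earlier columns of $A$. Hence the smallest singular value of $A$ is bounded below.

Let $\lambda_j$ represent $g_j$ as in (5), and let $\Gamma$ be the square matrix with columns $\lambda_j-\lambda_1$, $j\ge2$. Then
$$A=c'(x)^\top\Gamma+O(\eta).$$
It follows that $\Gamma^{-1}=O(1)$ and $A\Gamma^{-1}=c'(x)^\top+O(\eta)$. This proves the estimate for $P$. The estimate for $p$ follows because $P(x)g_1=G(x)$.

By (5), the cutting plane at $z_j$ is tangent there to the smooth function $\phi+\lambda_j^\top c$. At any point $y=x+O(\eta)$, the vector of differences between the $j$th and the first cutting planes thus equals $\Gamma^\top c(y)+O(\eta^2)$.

At $y=x$ this vector is $b$. So $b=O(\eta)$ and $x^+=x+O(\eta)$. At $y=x^+$ it is $b+A^\top(x^+-x)=0$, which gives $c(x^+)=O(\eta^2)$. ∎

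### A.3 Main contraction lemma

**Lemma A.5.** *If $\mathcal N$ is valid and $\|x-x^*\|\le3\epsilon^9$, then Cycle$(x,\epsilon)$ is well defined, uses $m(d+9\nu-4)$ calls, and returns a point within $\epsilon^{9\nu}$ of $x^*$.*

*Proof.* There are $d+1$ probes in steps 1–2 and $9\nu-5$ in step 3. We check that each is admissible while estimating the errors.

*The matrix.* The first probe is admissible, and $P_0=P_{\mathcal U}+O(\epsilon^5)$. Hence $Z=Z_*+O(\epsilon^5)$ for some orthonormal basis $Z_*$ of $\mathcal U$. It follows that $c(x+s_i)=O(\epsilon^6)$, so the next $d$ probes are admissible too. Lemma A.4 and (6) give $Y=P_{\mathcal U}FS+O(\epsilon^5)$. Therefore
$$\epsilon^{-6}\,\frac{S^\top Y+Y^\top S}2=Z_*^\top FZ_*+O(\epsilon^2)\succ0,$$
and
$$H=H_*+O(\epsilon^2),\qquad H_*=Z_*(Z_*^\top FZ_*)^{-1}Z_*^\top.\tag{7}$$
For $d=0$, read $H_*=0$. In all cases $H_*P_{\mathcal U}FP_{\mathcal U}=P_{\mathcal U}$.

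*The steps.* We claim that on entering iteration $k$ of step 3,
$$\|x-x^*\|\le\epsilon^k,\qquad\|c(x)\|\le\epsilon^{k+3}.\tag{8}$$
This holds for $k=5$. Assume it for some $k\ge5$, and put $e=x-x^*$ and $\eta=\epsilon^{k+2}$. The pair $(x,\eta)$ is admissible. By (6) and Lemma A.4,
$$P_{\mathcal V}e=O(\epsilon^{k+3}),\qquad p=P_{\mathcal U}FP_{\mathcal U}e+O(\epsilon^{k+2}),\qquad P=P_{\mathcal U}+O(\epsilon^k).$$
Together with (7), this gives
$$s:=PHp=e+O(\epsilon^{k+2}).$$
The new error $x^+-s-x^*$ is thus $O(\epsilon^{k+2})$. Also $s=Ps$ and $c'(x^+)P=O(\eta)$, so
$$c(x^+-s)=O(\eta^2+\eta\|s\|+\|s\|^2)=O(\epsilon^{2k}).$$
The constants do not depend on $k$, and $2k\ge k+5$. Hence (8) holds for $k+1$. ∎

### A.4 Global and superlinear convergence

We use the standard subgradient bound [17, Theorem 3.2.2]. With normalized steps of lengths $h_j$, the best objective gap is at most
$$M\,\frac{R^2+\sum h_j^2}{2\sum h_j},$$
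where $R$ is the initial distance to $x^*$ and $M$ is a Lipschitz constant on the ball of radius $R$ about $x^*$. With Lemma A.1, this gives
$$\|\bar x_k-x^*\|=O\big(k^{-1/4}\sqrt{\ln k}\big)=o(k^{-9/50}).$$

*There are finitely many resets.* A reset at a sufficiently large $k$ produces a small $\epsilon$ with $\|x-x^*\|\le\epsilon^9$. By Lemmas A.3 and A.5, this inequality and the validity of $\mathcal N$ persist from then on. Each later cycle satisfies $\|x'-x\|\le2\epsilon^9$, and
$$f(x)\le f(x^*)+O(\epsilon^9)\le f(\bar x_k)+\epsilon.$$
So no further reset occurs.

*The iterates converge to $x^*$.* After the last reset no cycle fails. Write $x_k,\epsilon_k$ for the inputs of cycle $k$. Since $\epsilon_{k+1}\le\epsilon_k/2$ and $\|x_{k+1}-x_k\|\le2\epsilon_k^9$, the sequence converges to a point $x_\infty$ with $\|x_k-x_\infty\|\le3\epsilon_k^9$. The test in step 2 gives $f(x_\infty)\le\lim f(\bar x_k)=f(x^*)$. Hence $x_\infty=x^*$.

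*The order.* By Lemma A.3, every sufficiently late detection returns a valid subspace. From then on, each iteration uses the correct $m$, $d$ and $\nu$. Apart from detection, it costs at most $m(d+9\nu-4)+2\le m(d+9\nu)$ calls. The first $k$ iterations thus use at most $km(d+9\nu)+O(\sqrt k)$ calls.

The point $x_k$ is among the queries, and $\ln(1/\epsilon_k)$ is at least a positive constant times $\nu^k$. This proves Theorem 4.1. ∎

## Appendix B: Proofs for Theorems 5.1 and 6.2

Constants in this appendix may depend on $m$ and $d$. They are deterministic unless stated otherwise. By Fubini's theorem we may fix the random seed, so the method is deterministic. We take its rule to be defined on all answer sequences, extending it arbitrarily where necessary.

### B.1 Setup

Identify $\mathbb R^n$ with $\{(u,v)\in\mathbb R^d\times\mathbb R^m:\sum_iv_i=0\}$. With independent standard Gaussian variables $\xi_{i,\alpha}$, define
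$$r_i(u)=\theta e^{-\|u\|^2}\sum_{\alpha\in\mathbb N^d}2^{-|\alpha|^2}\xi_{i,\alpha}u^\alpha,\qquad f_i(u,v)=v_i+\tfrac12\|u\|^2+\tfrac12\|v\|^2+r_i(u).\tag{9}$$
Almost surely, these series define entire functions.

Let $\|r\|_{C^2}$ be the supremum over $\mathbb R^d$ of $\max\{|r|,\|\nabla r\|,\|\nabla^2r\|\}$. This norm of $e^{-\|u\|^2}u^\alpha$ is at most $\exp(O(1+|\alpha|\ln(|\alpha|+2)))$. Hence $\mathbb E\|r_i\|_{C^2}=O(\theta)$. Fix $\theta>0$ so small that the event
$$\mathcal G=\Big\{\max_i\|r_i\|_{C^2}<\frac1{100m}\Big\}$$
has positive probability. The distribution in Theorem 5.1 is the law of (9) given $\mathcal G$. We work with the unconditioned law and prove that the conclusion holds almost surely on $\mathcal G$.

Put $\bar r=\frac1m\sum_ir_i$, and define
$$\Phi(u)=\tfrac12\|u\|^2+\bar r(u)+\tfrac12\sum_i\big(r_i(u)-\bar r(u)\big)^2,\qquad\lambda_i(u)=\frac1m+r_i(u)-\bar r(u).\tag{10}$$

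**Lemma B.1 (The minimizer).** *On $\mathcal G$, the function $\Phi$ has a unique minimizer $u^*$, and*
$$\tfrac12I\preceq\nabla^2\Phi\preceq2I,\qquad\|u^*\|\le1,\qquad\frac1{2m}\le\lambda_i\le2,\qquad\|\nabla\lambda_i\|\le1.\tag{11}$$
*The pieces satisfy $0.99I\preceq\nabla^2f_i\preceq1.01I$. Their maximum belongs to $\mathcal F(m,d)$, and its minimizer has first component $u^*$. Along a family in which $r_i$ is replaced by $r_i+\gamma h$,*
$$\partial_\gamma\Phi=\lambda_ih.\tag{12}$$

*Proof.* Each $r_i-\bar r$ has $C^2$ norm below $1/(50m)$. Differentiating (10) gives $\|\nabla\Phi(u)-u\|<0.02$ and $\|\nabla^2\Phi-I\|<0.02$, and (11) follows. The bounds on $\nabla^2f_i$ are immediate. Identity (12) follows from $\sum_j(r_j-\bar r)=0$.

Set $v_i^*=\bar r(u^*)-r_i(u^*)$. All pieces have the same value at $x^*=(u^*,v^*)$. The weights $\lambda_i(u^*)$ are positive and sum to one. The vector $\sum_i\lambda_i(u^*)\nabla f_i(x^*)$ has $u$-component $\nabla\Phi(u^*)=0$, and its $v$-component has entries $\lambda_i(u^*)-1/m+v_i^*=0$.

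Finally, the $v$-components of the gradients are the vertices of a simplex, so the gradients are affinely independent. The example in Section 2.2 applies. ∎

### B.2 A small-ball lemma

Write $\hat u=(1,u)\in\mathbb R^{d+1}$.

**Lemma B.2.** *Let $\ell(u)=a^\top\hat u$ with $\|a\|=1$. Let $R$ be a polynomial times $e^{-\|u\|^2}$, with $|R|,\|\nabla R\|\le1$ on the unit ball. Fix functions $r_1,\dots,r_m$ as in (9), and replace one $r_i$ by $r_i+\gamma R\ell$. Let $I$ be the open interval, possibly empty, of those $\gamma$ for which $\mathcal G$ holds. Let $u(\gamma)$ be the corresponding minimizer of $\Phi$. For every $\beta>0$, the set*
$$B_\beta=\{\gamma\in I:\ |\ell(u(\gamma))|<\beta|R(u(\gamma))|\}$$
*meets each interval of length one in measure at most $C\beta$, where $C$ depends only on $m$.*

*Proof.* Where $R(u(\gamma))\ne0$, put $\psi(\gamma)=\ell(u(\gamma))/R(u(\gamma))$. Differentiate $\nabla\Phi=0$ and use (12). With $K=(\nabla^2\Phi)^{-1}$, this gives
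$$u'=-K\nabla(\lambda_iR\ell)=-R\,K\big(\lambda_i\nabla\ell+\psi\nabla(\lambda_iR)\big),$$
and hence
$$\psi'=-(\nabla\ell-\psi\nabla R)^\top K\big(\lambda_i\nabla\ell+\psi\nabla(\lambda_iR)\big).\tag{13}$$
The factor $R$, which may be extremely small, has cancelled.

If $|\psi|\le1/4$, then $|\ell(u)|\le1/4$. Since $\|u\|\le1$,
$$1\le|\ell(0)|+\|\nabla\ell\|\le\tfrac14+2\|\nabla\ell\|.$$
Thus $3/8\le\|\nabla\ell\|\le1$. By (11) and (13), there are positive $\beta_0,c_1,c_2$, depending only on $m$, such that on $B_{\beta_0}$
$$-c_2\le\psi'\le-c_1,\qquad\Big|\frac d{d\gamma}R(u(\gamma))\Big|\le c_2|R(u(\gamma))|.\tag{14}$$

Consider a connected component of the open set $B_{\beta_0}$. By (14), its length is at most $2\beta_0/c_1$. By Gronwall's inequality, $R(u(\gamma))$ stays bounded away from zero on it. At an endpoint that lies in $I$, the function $\psi$ is therefore continuous and $|\psi|=\beta_0$.

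If both endpoints lie in $I$, then $\psi$ decreases from $\beta_0$ to $-\beta_0$, so the component has length at least $2\beta_0/c_2$. At most two components have an endpoint outside $I$. Hence a unit interval meets at most $4+c_2/(2\beta_0)$ components.

For $\beta\le\beta_0$, each component meets $B_\beta$ in measure at most $2\beta/c_1$, which proves the claim. For $\beta>\beta_0$, it holds with $C=1/\beta_0$. ∎

### B.3 Perturbations that the method cannot see

The index of an active piece depends on all the pieces, so conditioning on it would destroy Gaussianity. We avoid this with a union bound over index sequences.

Fix a time $t$, a word $\omega\in\{1,\dots,m\}^{t-1}$ and a piece $i$. Run the method with call $s$ answered by piece $\omega_s$, whether or not that piece is active. Let $u_1,\dots,u_k$ be the first components of the queries answered by piece $i$. Let $\zeta$ be the first component of the next query $z_t$.

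For $1\le j\le k$, define
$$E_j=\operatorname{span}\{\hat u_l:\max(1,j-d+1)\le l\le j\},\qquad D_j(u)=\operatorname{dist}(\hat u,E_j).$$
Each $D_j^2$ is a nonzero polynomial of degree at most two with bounded coefficients. Also define
$$E=\operatorname{span}\{\hat u_l:\max(1,k-d+2)\le l\le k\},\qquad E'=E+\operatorname{span}\{\hat\zeta\},$$
$$Q(u)=\prod_{b=1}^{\lfloor k/d\rfloor}D_{k+1-bd}(u)^2.$$
The subspace $E$ accounts for the last $d-1$ queries to piece $i$, and the factors of $Q$ account for all earlier ones. Note that $\dim E'\le d$.

Suppose $E'\ne E$. Choose, measurably, unit vectors $a'\in E'\cap E^\perp$ and $a\in(E')^\perp$, and set
$$\ell(u)=a^\top\hat u,\qquad R(u)=M^{-t}e^{-\|u\|^2}Q(u)\,(a'^\top\hat u),\qquad h=R\ell.\tag{15}$$
A sufficiently large constant $M$ ensures $|R|,\|\nabla R\|\le1$ on the unit ball.

Both $h$ and $\nabla h$ vanish at $u_1,\dots,u_k$. At the last $d-1$ of these points, both linear factors vanish. At each earlier point, a factor $D_j^2$ vanishes together with its gradient.

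**Lemma B.3.** *For fixed $(t,\omega,i)$ and every $\beta>0$,*
$$\mathbb P\big(\mathcal G,\ E'\ne E,\ |\ell(u^*)|<\beta|R(u^*)|\big)\le\beta e^{Ct^2}.$$

*Proof.* The function $h$ is $e^{-\|u\|^2}$ times a nonzero polynomial of degree at most $2t$, whose coefficients have absolute sum at most $C^t$. Adding $\gamma h$ to $r_i$ therefore adds $\gamma w$ to the coefficient vector $\xi$, where $w$ is supported on $|\alpha|\le2t$ and $0<\|w\|\le e^{Ct^2}$.

Condition on the coefficients with $|\alpha|>2t$. Each answer is then an affine function of a finite Gaussian vector, and that function is determined by the earlier answers. By induction on the calls, the conditional law given the first $t-1$ answers is the standard Gaussian law on the affine subspace consistent with them.

The vector $w$ is determined by these answers. It is parallel to that subspace, because $h$ changes none of them. Thus, conditionally,
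$$\xi=\xi^0+\gamma w,\qquad\gamma\sim N(0,\|w\|^{-2}),$$
with $\gamma$ independent of $\xi^0$.

Fix $\xi^0$ and apply Lemma B.2. The suprema of the density of $\gamma$ over the intervals $[j,j+1]$, $j\in\mathbb Z$, sum to at most $1+\|w\|$. The conditional probability is therefore at most $C\beta(1+\|w\|)$. Averaging and enlarging $C$ completes the proof. ∎

**Lemma B.4 (One-step bound).** *Almost surely on $\mathcal G$, there is a finite random $C_1>0$ such that, for all $(t,\omega,i)$,*
$$\operatorname{dist}(\hat u^*,E')\ge e^{-C_1t^2}\,Q(u^*)\operatorname{dist}(\hat u^*,E).\tag{16}$$

*Proof.* At time $t$ there are $m^t$ pairs $(\omega,i)$. Apply Lemma B.3 with $\beta_t=t^{-2}m^{-t}e^{-Ct^2}$. By the Borel–Cantelli lemma, almost surely on $\mathcal G$ we have $|\ell(u^*)|\ge\beta_t|R(u^*)|$ for all but finitely many triples with $E'\ne E$.

Letting $\beta\to0$ in Lemma B.3 shows that, almost surely, no triple has $\ell(u^*)=0$ and $R(u^*)\ne0$. The finitely many exceptions can thus be absorbed into a random constant $C_0$. Whenever $E'\ne E$,
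$$Q(u^*)\,|a'^\top\hat u^*|\le e^{C_0t^2}|\ell(u^*)|\le e^{C_0t^2}\operatorname{dist}(\hat u^*,E').$$
Now (16) follows from
$$\operatorname{dist}(\hat u^*,E)\le\operatorname{dist}(\hat u^*,E')+|a'^\top\hat u^*|,\qquad Q(u^*)\le2^t.$$
If $E'=E$, the bound on $Q(u^*)$ alone suffices. ∎

### B.4 Proof of Theorem 5.1

Fix an outcome for which Lemma B.4 holds. However the indices are selected, the actual run agrees up to each time with the run for some word. So (16) applies to it.

Fix $T$. Choose a piece $i$ that answers $k_T\le T/m$ of the first $T-1$ calls. For this piece, put $L_j=-\ln D_j(u^*)$ for $1\le j\le k_T$, and $L_j=0$ for $j\le0$.

Consider a time $t\le T$ before which piece $i$ has answered $k$ calls. We have $E\subset E_k$ if $k\ge1$, and $\operatorname{dist}(\hat u^*,E)\ge1$ if $k=0$. Hence (16) gives
$$-\ln\operatorname{dist}(\hat u^*,E')\le C_1T^2+L_k+2\sum_{b\ge1}L_{k+1-bd}.\tag{17}$$
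If $t<T$ and piece $i$ answers call $t$, then $E'=E_{k+1}$, and the left side is $L_{k+1}$.

Write $\tau=\tau_d$. Suppose that $L_j\le C_1T^2j\tau^j$ for $0\le j\le k$. By (4), the right side of (17) is then at most
$$C_1T^2\Big[1+k\tau^{k+1}\Big(\frac1\tau+\frac2{\tau^d-1}\Big)\Big]\le C_1T^2(k+1)\tau^{k+1}.$$
By induction, the supposed bound holds for all $j\le k_T$. In particular, these $L_j$ are finite.

Apply (17) once more, at $t=T$. Since $\hat\zeta\in E'$,
$$\|z_T-x^*\|\ge\|\zeta-u^*\|\ge\operatorname{dist}(\hat u^*,E').$$
As $k_T+1\le T$ and $k_T\le T/m$, we conclude that
$$-\ln\|z_T-x^*\|\le C_1\tau\,T^3\tau^{T/m}.\qquad∎$$

### B.5 Proof of Theorem 6.2

In (15), replace $Q(u)(a'^\top\hat u)$ by its $\kappa$th power, and enlarge $M$. Since $2\kappa\ge\kappa+1$, all derivatives of $h$ through order $\kappa$ vanish at $u_1,\dots,u_k$.

The answers are still affine in $\xi$, and the polynomial degree is at most $2\kappa t$. The proofs of Lemmas B.3 and B.4 therefore apply, with constants that also depend on $\kappa$. They give
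$$\big(Q(u^*)\,|a'^\top\hat u^*|\big)^\kappa\le e^{C_0t^2}\operatorname{dist}(\hat u^*,E').$$
Using the same triangle inequality and $\operatorname{dist}(\hat u^*,E')\le\sqrt2$, we obtain in place of (16)
$$\operatorname{dist}(\hat u^*,E')\ge e^{-C_1t^2}\big(Q(u^*)\operatorname{dist}(\hat u^*,E)\big)^\kappa.$$

Each $L_j$ on the right of (17) is thus multiplied by $\kappa$. The induction of Section B.4 bounds the order by $\tau^{1/m}$, where now
$$\frac\kappa\tau+\frac{2\kappa}{\tau^d-1}=1.$$
This root exceeds $\kappa$, and $\tau/(\tau^d-1)$ is decreasing for $\tau>1$. Therefore
$$\tau-\kappa=\frac{2\kappa\tau}{\tau^d-1}\le\frac{2\kappa^2}{\kappa^d-1}.\qquad∎$$
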